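# Local Variable Selection and the Critical Dimension of its Oracle Property in Varying Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In varying coefficient regression a covariate may matter in only part of the domain, and local variable selection is meant to exploit this. Existing oracle theorems describe the estimate at a fixed location. They do not say whether regional effects, that is, integrals of the coefficients, can be estimated as well as if the zero regions were known. That question is answered here for all estimators. For coefficients on a $d$-dimensional domain with Hölder smoothness $\alpha>d/2$ and margin exponent $\gamma$, an estimator with this oracle property exists if and only if $\alpha\gamma>\min(1,d/2)$. A nonzero coefficient can have a zero region only if $\alpha\gamma\le1$. Over these classes, therefore, truly local selection can have the oracle property on a line but not in the plane, even when the true coefficients are held fixed. When $\alpha\gamma\le 1$ and $\alpha\gamma<d/2$, the exact local minimax variance is that of no selection at all, although the zero regions can be estimated at a polynomial rate. A shape restriction, together with a buffer around the selected regions, restores the oracle property. The results also hold for generalized linear regression.

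**Keywords:** critical dimension, local variable selection, margin condition, oracle property, semiparametric efficiency, varying coefficient model

## 1. Introduction

A varying coefficient regression (VCR) model lets each coefficient be a smooth function of time or location (Hastie and Tibshirani, 1993). A coefficient may then be zero in one part of the domain and nonzero in another, and deciding which covariates belong where is called local variable selection. For a planar domain, Brooks, Zhu and Lu (2014) introduced local adaptive grouped regularization (LAGR) and gave oracle theorems for it at a fixed location. Related methods are due to Zhou et al. (2013), Kong et al. (2015) and Wang and Kai (2015). Recent work treats areal counts (Thakur et al., 2026), Bayesian selection (Huang et al., 2026) and high-dimensional time series (Bodelet et al., 2026). The guarantees in this literature concern selection consistency, nonparametric rates, or the limit law at one location. To our knowledge, it has not been determined whether any procedure can match an oracle who knows the whole map of zero regions.

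With constant coefficients, the oracle property of Fan and Li (2001) and Zou (2006) says that every linear combination of the coefficients is estimated at the root-$n$ rate, with the variance of the true submodel. In a VCR model the corresponding quantities are integrals, such as the average effect of a covariate over a district. We call them regional effects. An integral involves all locations at once, including those where a coefficient is too small to be detected, so some control of weak signals is needed. A lower bound on the nonzero values is incompatible with continuity. Its usual substitute is a margin condition (Mammen and Tsybakov, 1999), which bounds the volume on which a coefficient is small but not zero.

We find the necessary and sufficient condition on smoothness, margin and dimension for the oracle property to be attainable. It can be met by locally sparse coefficients when the effect-modifying parameter is time, and never when it is a location in two or more dimensions. Below the threshold the loss is total: no estimator of a regional effect has a smaller local minimax variance than least squares with every covariate included everywhere.

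These results differ from the known criticism of the oracle property (Leeb and Pötscher, 2008; Pötscher, 2009). There, an oracle estimator exists, and its lack of uniformity disappears under a minimum signal condition. Here no oracle estimator exists, even for fixed coefficients, under any margin condition that allows a zero region.

Several ideas come from elsewhere. The inequality $\alpha\gamma>d/2$ is the condition under which plug-in classifiers beat the root-$n$ rate in Audibert and Tsybakov (2007), who also noted that smoothness limits the margin exponent. Hiding a linear functional in many small, randomly placed signals is the device of Cai and Low (2004) and Collier et al. (2017); Li and Zhang (2026) use randomly placed effects in a lower bound for zero-effect regions. Unattainable information bounds, and counterexamples built along a subsequence, go back to Ritov and Bickel (1990); see also Robins and Ritov (1997). The main step here is to show that random smooth islands can obey the margin condition and still imitate any root-$n$ perturbation of a zero region.

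Section 2 sets out the model and an estimator. Section 3 contains the main theorems, and Section 4 works through an example. Section 5 treats generalized linear regression, and Section 6 concludes. The proofs and lemmas are in the appendices.

## 2. Varying Coefficient Regression

### 2.1. Model and Regional Effects

Let $(s_i,X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The location $s_i$ has density $f$ on $\mathcal D=[0,1]^d$, the covariate vector $X_i$ has fixed dimension $p$, and
$$Y_i=X_i^T\beta(s_i)+\varepsilon_i, \tag{1}$$
where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $(s_i,X_i)$. Write $P_\beta$ for the law of the sample and $|\cdot|$ for the volume of a set. Put $\Gamma(s)=\sigma^{-2}f(s)E(XX^T\mid s)$. The local model at $s$ is $A(s)=\{j:\beta_j(s)\ne0\}$, and the active region of covariate $j$ is $S_j=\{s:\beta_j(s)\neq0\}$.

A *regional effect* is a functional
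$$\theta(\beta)=\int_{\mathcal D}\phi(s)^T\beta(s)\,ds$$
with a bounded measurable weight $\phi$ that is not almost everywhere zero. Its efficiency bounds with and without knowledge of the active regions are
$$V(\beta)=\int\phi_{A(s)}(s)^T\,\Gamma_{A(s)}(s)^{-1}\phi_{A(s)}(s)\,ds,\qquad \bar V=\int\phi(s)^T\Gamma(s)^{-1}\phi(s)\,ds, \tag{2}$$
where subscripts denote subvectors and principal submatrices. Always $V(\beta)\le\bar V$, and the difference is what local selection hopes to gain.

### 2.2. Estimation via Selection and Refitting

Let $\alpha>d/2$ be the smoothness of the coefficients and put $\ell=\lceil\alpha\rceil-1$. For $1/h$ an integer, divide $\mathcal D$ into cubic cells of side $h$. Let $\mathcal P_h$ be the space of $\mathbb R^p$-valued functions that are polynomials of degree at most $\ell$ on each cell.

The pilot estimate $\tilde\beta$ is the least squares fit over $\mathcal P_{h_0}$ to the first $n_0=\lceil n/\log n\rceil$ observations, where $h_0\asymp n^{-1/(2\alpha+d)}$. Put $t_n=n^{-\alpha/(2\alpha+d)}\log^2n$, and take a finer grid with $h\asymp n^{-\nu}$, where $1/(2\alpha)<\nu<1/d$. Covariate $j$ is *detected* on a cell of this grid if $|\tilde\beta_j|>2t_n$ somewhere on the cell. Three rules for the selected model $\hat A(s)$ will be used.

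- The *local* rule selects $j$ on the cells where it is detected.
- The *global* rule selects $j$ everywhere if it is detected anywhere.
- The *buffered* rule selects $j$ on every cell within distance $1/\log n$ of a cell where it is detected.

The refit $\hat\beta$ is the least squares fit to the other $N=n-n_0$ observations, over those elements of $\mathcal P_h$ whose unselected coordinates are zero. It uses no knowledge of $\Gamma$ or $\phi$.

## 3. Local Variable Selection under a Margin Condition

### 3.1. Regularity Conditions

Let $\|b\|_\alpha$ be the Hölder norm: the largest supremum norm of the derivatives of order at most $\ell$, plus the largest $(\alpha-\ell)$-Hölder constant of those of order $\ell$. For a vector function, take the maximum over coordinates. Fix $L,M,\gamma>0$ and assume the following.

- **(C.1)** The density $f$ and the covariates are bounded.
- **(C.2)** The eigenvalues of $\Gamma(s)$ are bounded away from zero.
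- **(C.3)** $\|\beta\|_\alpha\le L$, where $\alpha>d/2$.
- **(C.4)** For every $j$, $\;m(\beta_j):=\sup_{t>0}t^{-\gamma}\,|\{s:0<|\beta_j(s)|<t\}|\le M$.

Conditions (C.1) and (C.2) require no smoothness of the design. Condition (C.4) is the margin condition. A coefficient that grows like the $k$th power of the distance from a smoothly bounded zero region has $\gamma=1/k$.

Let $\mathcal B$ be the class of surfaces satisfying (C.3) and (C.4). Call $\beta$ *tame* if the bounds $L$ and $M$ hold strictly and each $S_j$ has a boundary of volume zero.

An estimator $\hat\beta$ with integrable values has the *oracle property* at $\beta$ if both of the following hold.

- **(O.1)** For each $j$ and each closed cube $Q$ in the interior of $\{\beta_j=0\}$, $\;P_\beta(\hat\beta_j=0\text{ on }Q)\to1$.
- **(O.2)** For every regional effect, $\sqrt n\{\theta(\hat\beta)-\theta(\beta)\}\xrightarrow{d}N(0,V(\beta))$.

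Uniform convergence in distribution refers below to the Lévy distance.

### 3.2. Oracle Property

**Theorem 1 (Existence).** *Under (C.1)–(C.4), there is an estimator with the oracle property at every $\beta\in\mathcal B$ if and only if*
$$\alpha\gamma>\min(1,d/2).$$
*In that case the refit has the property uniformly over $\mathcal B$, with the local rule if $\alpha\gamma>d/2$ and with the global rule if $\alpha\gamma>1$.*

**Theorem 2 (Reduction to global selection).** *If $\alpha\gamma>1$ and $\beta\in\mathcal B$, then each $\beta_j$ is either identically zero or nonzero almost everywhere.*

Thus for $d\ge2$ the oracle property is attainable only if there is no local selection to be done. For $d=1$, the range $1/2<\alpha\gamma\le1$ allows both zero regions and the oracle property. The next two theorems describe how the property fails. Their lower bounds apply even if the design distribution and $\sigma$ are known.

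**Theorem 3 (No gain from selection).** *Suppose that $\alpha\gamma\le1$ and $\alpha\gamma<d/2$. Let $\beta^0$ be tame, let $\epsilon,c>0$, and let $\mathcal N=\{\beta\in\mathcal B:\|\beta-\beta^0\|_\alpha\le\epsilon\}$. For every regional effect and all estimators $T_n$,*
$$\limsup_{n\to\infty}\ \inf_{\beta\in\mathcal N}P_\beta\{\sqrt n\,|T_n-\theta(\beta)|\le c\}\ \le\ P\{|N(0,\bar V)|\le c\}. \tag{3}$$
*Equality holds for the refit with every covariate selected everywhere. Moreover, for all estimators $T_n$ there is a single $\beta\in\mathcal N$ at which the lower limit of $P_\beta\{\sqrt n|T_n-\theta(\beta)|\le c\}$ is at most the right side of (3). Its active regions differ from those of $\beta^0$ by volume at most $\epsilon$.*

Let $\Phi$ be the standard normal distribution function and fix $z>0$. Say that $T_n$ *matches the oracle* at $\beta$ if
$$\liminf_{n\to\infty}P_\beta\{\sqrt n|T_n-\theta(\beta)|\le c\}\ge2\Phi(z)-1\quad\text{for all }c>zV(\beta)^{1/2}. \tag{4}$$
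This is weaker than (O.2). It holds for the midpoint of any pointwise valid confidence interval of level $2\Phi(z)-1$ that has the oracle's asymptotic length.

**Theorem 4 (Loss of root-$n$ consistency).** *Suppose that $\alpha\gamma\le\min(1,d/2)$. Let $\beta^0$ be tame, and fix a regional effect with $0<V(\beta^0)<\bar V$.*

*(a) Suppose that $T_n$ matches the oracle at every surface in $\mathcal B$ whose active regions are those of $\beta^0$ together with finitely many convex sets. Then there is a tame $\beta$, arbitrarily close to $\beta^0$ in Hölder norm, at which $\sqrt n|T_n-\theta(\beta)|\xrightarrow{p}\infty$ along a subsequence.*

*(b) Suppose that $\hat\beta$ satisfies (O.1) at every tame surface. Then the same conclusion holds for $T_n=\theta(\hat\beta)$, after an arbitrarily small change of $\phi$ in supremum norm.*

By Theorem 4, each half of the oracle property on its own destroys root-$n$ consistency at some fixed surface.

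Theorem 3 is not explained by a failure to learn the map. For every $\gamma$, the local rule recovers the active regions up to volume $O_p(t_n^\gamma)$, uniformly over $\mathcal B$. Nor is it visible to a tangent space calculation. For $\beta,\beta'\in\mathcal B$ and every $t>0$,
$$|S_j'\setminus S_j|\le Mt^\gamma+t^{-2}\|\beta_j'-\beta_j\|_2^2 .$$
Hence the $j$th coordinate of the $L^2$ derivative of any path in $\mathcal B$ through $\beta$ vanishes off $S_j$. At a tame surface, the semiparametric information bound of $\mathcal B$ is therefore $V(\beta)$, while the attainable variance is $\bar V$.

Brooks et al. (2014) take $d=2$ and twice continuously differentiable coefficients. If $\alpha=2$ and $\mathcal B$ is restricted to such coefficients, the proofs give a complete dichotomy. For $\gamma\ge1/2$ the conclusion of Theorem 2 holds, and selection is global. For $\gamma<1/2$ Theorem 3 holds, and selection gains nothing.

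### 3.3. Kernel Rules and Buffers

The critical dimension can also be seen at a single smooth boundary. A kernel rule with bandwidth $h$ misses a layer of width about $h$, on which a twice differentiable coefficient has size about $h^2$. At the usual bandwidth, the omitted mass $h^3$ is to be compared with $n^{-1/2}\asymp h^{2+d/2}$.

**Theorem 5 (Omission by kernel rules).** *Assume (C.1) and (C.2), and let $d\ge2$. Let $\beta$ be bounded, with $\beta_1\ge0$ twice continuously differentiable, not identically zero, and zero near the boundary of $\mathcal D$. Consider a measurable rule that decides whether $1\in\hat A(s)$ from the observations within distance $h_*=O(n^{-1/(4+d)})$ of $s$. Suppose that, when $\beta_1$ is replaced by zero, $P\{1\in\hat A(s)\}\to0$ uniformly in $s$. Then under $P_\beta$,*
$$\sqrt n\int\beta_1(s)\,1\{1\notin\hat A(s)\}\,ds\xrightarrow{p}\infty .$$

This applies to LAGR whenever it is tuned so that its false selection probability vanishes uniformly. The remedy is to select slightly beyond what is detected, which succeeds when the active regions have no arbitrarily small or thin parts.

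- **(C.5)** For some $c_0>0$, every ball of radius $r\le1$ centered in $S_j$ meets $S_j$ in volume at least $c_0r^d$, for all $j$.

**Theorem 6 (Oracle property with a buffer).** *For every $d$ and every $\gamma>0$, the refit with the buffered rule has the oracle property at each $\beta\in\mathcal B$ that satisfies (C.5).*

The proofs of Theorems 1–6 are in Appendix A.

## 4. Example

Let $f\equiv1$ and $\sigma=1$. Take two standardized covariates, independent of location, with correlation $0.9$, the largest value in the simulations of Brooks et al. (2014). Suppose that $\beta$ is tame, that $\beta_1$ is nonzero everywhere, and that $\beta_2$ is active on one tenth of the domain. For the average effect $\int\beta_1$, formula (2) gives
$$V(\beta)=0.9+\frac{0.1}{1-0.9^2}\approx1.43,\qquad \bar V=\frac1{1-0.9^2}\approx5.26 .$$
Let $\alpha=2$ and $\gamma=1/3$, which allows $\beta_2$ to leave zero as a cubic spline does. On the line, the variance $1.43$ is attained uniformly, by Theorem 1. In the plane the best local minimax variance is $5.26$, by Theorem 3. An interval of the oracle's 95% width, centered at any estimator, then has limiting worst-case coverage below 70% on every neighborhood of $\beta$.

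## 5. Extension to Generalized Linear Regression

Suppose now that, given $(s,X)$, the response has density $\exp\{y\xi-\kappa(\xi)\}$ with respect to a fixed measure, where $\xi=X^T\beta(s)$. Redefine
$$\Gamma(s)=f(s)E\{\kappa''(X^T\beta(s))XX^T\mid s\},$$
so that $\bar V=\bar V(\beta)$ also depends on $\beta$. One more condition is needed. It holds for logistic and Poisson regression.

- **(C.6)** The function $\kappa$ is finite on $\mathbb R$, and $\kappa''>0$.

The pilot is now the maximum likelihood fit over $\mathcal P_{h_0}$. With $\tilde\xi_i=X_i^T\tilde\beta(s_i)$, the refit is a weighted least squares fit with weights $\kappa''(\tilde\xi_i)$ and working responses $\tilde\xi_i+\{Y_i-\kappa'(\tilde\xi_i)\}/\kappa''(\tilde\xi_i)$.

**Theorem 7 (Generalized linear regression).** *Under (C.6), Theorems 1–6 hold for this model. In Theorem 3, $\bar V$ is read as $\bar V(\beta^0)$ in (3), with equality in the limit $\epsilon\to0$, and as $\bar V(\beta)$ in the assertion about a single surface.*

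The threshold thus does not depend on the response distribution. The proof is in Appendix B.

## 6. Conclusions and Discussion

Whether local variable selection can imitate an oracle depends on the dimension of the effect-modifying parameter. In time, smoothness and a margin condition can suffice. In space they cannot, and an assumption of another kind is needed, such as the shape restriction (C.5). Even then, kernel rules at the usual bandwidth omit too much, and the selected regions should be enlarged before refitting. None of this contradicts limit theorems at a fixed location, which concern a slower rate of convergence.

One case is only partly resolved. When $\alpha\gamma=d/2\le1$, Theorem 4 rules out the oracle property, but Theorem 3 does not apply, and we have not determined the best attainable variance. Spatially dependent errors are a further direction.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

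Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Brooks, W., Zhu, J. and Lu, Z. (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1, 175–194.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. B* 55, 757–796.

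Huang, K., Peng, X., Sang, H. and Lu, L. (2026). Consistent Bayesian local spatial feature selection with application to spatial multimodal omics. arXiv:2605.30658.

Kong, D., Bondell, H. D. and Wu, Y. (2015). Domain selection for the varying coefficient model via local polynomial regression. *Comput. Statist. Data Anal.* 83, 236–250.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Li, P. and Zhang, Y. (2026). The reach of treatment effects: randomization inference for zero-effect regions. arXiv:2610.20759.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27, 1808–1829.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A* 71, 1–18.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

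Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Thakur, D., Zhao, L. and Bandyopadhyay, S. (2026). Local variable and neighborhood selection for firearm fatality in the Southeast USA. arXiv:2601.19044.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, H. and Kai, B. (2015). Functional sparsity: global versus local. *Statist. Sinica* 25, 1337–1354.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23, 25–50.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

## Appendix A. Proofs of Theorems 1–6

The proofs use the lemmas of Appendix C. By rescaling, take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$, and $e_j$ is the $j$th unit vector. Let $\langle b,b'\rangle=\int b^T\Gamma b'$, with norm $\|\cdot\|$.

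For a map $A$ of local models, let $\mathcal H_A$ be the space of square integrable $b$ with $b_j(s)=0$ whenever $j\notin A(s)$. Let $g_A\in\mathcal H_A$ have $A(s)$-coordinates $\Gamma_{A(s)}^{-1}\phi_{A(s)}$. Then $\theta(b)=\langle g_A,b\rangle$ on $\mathcal H_A$, and $V(\beta)=\|g_A\|^2$ when $A$ is the map of $\beta$.

Call a smooth function $g$ *internal* to $\beta$ if each $g_j$ has compact support in $S_j$. Internal functions are dense in $\mathcal H_A$. Call $\beta'$ an *$\epsilon$-extension* of a tame $\beta$ if:

- $\beta'$ is tame, $\|\beta'-\beta\|_\alpha\le\epsilon$, and $m(\beta_j')\le m(\beta_j)+\epsilon$ for all $j$;
- $|\beta_j'-\beta_j|\le\epsilon|\beta_j|$ on $S_j$;
- each $S_j'\setminus S_j$ is a finite union of convex sets, of total volume at most $\epsilon$.

If $g$ is internal, then $|g_j|\le C|\beta_j|$. For small $u$, adding $ug$ therefore preserves the active regions and multiplies each $m(\beta_j)$ by at most $(1-C|u|)^{-\gamma}$. Adding a function $b_n$ from Lemma 4 to $\beta_j$, on a cube where $\beta_j=0$, increases $m(\beta_j)$ by at most $m(b_n)$. Finitely many sufficiently small changes of these two kinds thus give an $\epsilon$-extension.

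### Proof of Theorem 1

*Sufficiency.* By Lemma 2, we may work on the event $\max_j\|\tilde\beta_j-\beta_j\|_\infty\le t_n$.

Consider the local rule. If $\beta_j$ vanishes on a subset of positive volume of a cell, Lemma 1 gives $|\beta_j|\le Ch^\alpha\le t_n$ on that cell, so $j$ is not selected there. This proves (O.1) and shows that the falsely selected set has volume zero.

Where $j$ is not selected, $|\beta_j|\le3t_n$. By (C.4), the missed part of $S_j$ has volume at most $M(3t_n)^\gamma$, and
$$\int|\beta_j|\,1\{j\notin\hat A\}\le M(3t_n)^{1+\gamma}.$$
This is $o(n^{-1/2})$ if $\alpha(1+\gamma)/(2\alpha+d)>1/2$, that is, if $\alpha\gamma>d/2$. Lemma 3 then gives (O.2) uniformly.

If $\alpha\gamma>1$, Theorem 2 and (C.4) show that a nonzero $\beta_j$ has $M\|\beta_j\|_\infty^\gamma\ge1$. The global rule therefore gives $\hat A=A$ almost everywhere for large $n$. So (O.1) holds, and Lemma 3 applies again.

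*Necessity.* Let $\alpha\gamma\le\min(1,d/2)$. Take $\beta^0=be_1$, where $b$ is a nonzero value of $b_n$ in Lemma 4 with $\epsilon<\min(L,M)$ and $n$ large. Then $\beta^0$ is tame and $0<|S_1|<1$. For $\phi=e_1$,
$$0<V(\beta^0)=\int_{S_1}\frac1{\Gamma_{11}}<\int_{\mathcal D}(\Gamma^{-1})_{11}=\bar V .$$
If (O.2) held throughout $\mathcal B$, then so would (4), and Theorem 4(a) would give a surface in $\mathcal B$ at which (O.2) fails. ∎

### Proof of Theorem 2

Fix a vector $u$, and suppose that exactly one of $s,s+u\in\mathcal D$ lies in $S_j$. For almost every such $s$, the other point is a density point of $\{\beta_j=0\}$. By Lemma 1, the point in $S_j$ then has $0<|\beta_j|\le C|u|^\alpha$. Hence
$$\int_{\mathcal D\cap(\mathcal D-u)}|1_{S_j}(s+u)-1_{S_j}(s)|\,ds\le2M(C|u|^\alpha)^\gamma=o(|u|).$$
The distributional gradient of $1_{S_j}$ is therefore zero in the interior of $\mathcal D$, so $|S_j|$ is 0 or 1. Since $S_j$ is open in $\mathcal D$, it is empty in the first case.

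For a twice continuously differentiable coefficient, Lemma 1 replaces $C|u|^\alpha$ by $o(|u|^2)$, so the argument also covers $\gamma=1/2$. ∎

### Proof of Theorem 3

Let $\rho$ be the right side of (3), and fix $\eta>0$. Consider directions $g=g'+g''$, where $g'$ is internal to $\beta^0$ and each $g_j''$ is a finite linear combination of indicators of nonoverlapping cubes on which $\beta^0_j=0$. Because the boundaries of the active regions are null, these directions are dense in $L^2$. Since $\bar V=\sup_g\theta(g)^2/\|g\|^2$, we can choose such a $g$, and $c'>c$, with
$$\theta(g)=1,\qquad P\{|N(0,\|g\|^{-2})|\le c'\}<\rho+\eta .$$

The family $\beta^0+tg$ is differentiable in quadratic mean, with information $\|g\|^2$, and $\theta(\beta^0+tg)=\theta(\beta^0)+t$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) with the loss $1\{|x|>c'\}$. It gives a finite set $U\subset\mathbb R$ such that, for all large $n$, some $u\in U$ satisfies
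$$P_{\beta^0+ug/\sqrt n}\big\{|\sqrt n\{T_n-\theta(\beta^0)\}-u|\le c'\big\}\le\rho+\eta. \tag{5}$$

The surface in (5) need not belong to $\mathcal B$. Replace each nonzero term $n^{-1/2}v1_Qe_j$ of $ug''/\sqrt n$ by an independent random function $b_ne_j$ from Lemma 4, and call the resulting random surface $\beta$. Take the tolerance in that lemma small enough. Then three things hold for large $n$, simultaneously for all $u\in U$.

- By Lemma 4(i), every value of $\beta$ is an $\epsilon$-extension of $\beta^0$.
- By Lemma 4(ii), $\sqrt n\{\theta(\beta)-\theta(\beta^0)\}\xrightarrow{p}u$.
- By Lemma 4(iv), applied to one term at a time, the mixture of the laws $P_\beta$ is within $\eta$ in total variation of the law in (5).

The average of $P_\beta\{\sqrt n|T_n-\theta(\beta)|\le c\}$ is thus at most $\rho+2\eta+o(1)$. So for all large $n$, some $\epsilon$-extension has this probability at most $\rho+3\eta$. This proves (3). Equality for the refit without selection follows from Lemma 3.

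An extension is itself tame, so the construction can be repeated with $\eta=1/k$ at step $k$. Lemma 6 then gives the single surface.

If $\alpha=2$ and $\gamma<1/2$, the islands are twice continuously differentiable, and this property is preserved by limits in $\|\cdot\|_\alpha$. The proof therefore also covers the restricted class of Section 3.2. ∎

### Proof of Theorem 4

*(a)* Put $w=\phi-\Gamma g_A$. Then $w_j=0$ on $S_j$, and $\bar V-V(\beta)=\int w^T\Gamma^{-1}w$. Since $\beta^0$ is tame and $V(\beta^0)<\bar V$, there are an index $j$ and a closed cube $Q$ such that, for $\beta=\beta^0$,
$$\beta_j=0\text{ on }Q,\qquad\Delta:=\int_Qw_j\ne0. \tag{6}$$

Now let $\beta$ be obtained from $\beta^0$ by finitely many extensions, and suppose that (6) holds for some cube $Q$. We claim that for any $K\ge1$ and $\epsilon>0$, and all large $n$, there is an $\epsilon$-extension $\beta'$, with its new islands in $Q$, such that
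$$P_{\beta'}\{\sqrt n|T_n-\theta(\beta')|\le K\}\le1/K. \tag{7}$$

Since $K$ is arbitrary, we may rescale $\phi$ and $T_n$ so that $V(\beta)=1$. Make the following choices in order.

1. Choose $v$ with $|v\Delta|=3K+3$.
2. Take $b_n$ and the constant $B$ from Lemma 4, with a tolerance that is small relative to $\epsilon$ and to the slack of $\beta$ in (C.3) and (C.4).
3. Choose $\eta>0$ small, depending on $v$, $B$ and $K$.
4. Take $g$, $\beta_n$ and $W_n$ from Lemma 5, with $\delta$ so small that every value of $\beta'=\beta_n+b_ne_j$ is an $\epsilon$-extension of $\beta$ for large $n$.

Because $E_{\beta'}W_n=\sqrt n\int(\Gamma g)_jb_n$,
$$\sqrt n\{T_n-\theta(\beta')\}=\big[\sqrt n\{T_n-\theta(\beta_n)\}-W_n\big]+\big[W_n-E_{\beta'}W_n\big]-\sqrt n\int(\phi-\Gamma g)_jb_n. \tag{8}$$
Consider the joint law of $b_n$ and the data.

The first term of (8) is a function of the data alone. By Lemmas 5 and 4(iii), its absolute value exceeds 2 with probability at most $B\eta^{1/2}$.

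Given $b_n$, the second term has mean zero and variance at most $\|g\|^2+o(1)\le2$. Its absolute value is therefore at least $2K$ with probability at most $1/(2K^2)$.

By Lemma 4(ii), the integral term converges in probability to $v\int_Q(\phi-\Gamma g)_j$, which is within $C|v|\eta<1$ of $v\Delta$. Its absolute value thus exceeds $3K+2$ with probability tending to one.

Consequently, the average over $b_n$ of the probability in (7) is at most $B\eta^{1/2}+1/(2K^2)+o(1)<1/K$. Some value of $b_n$ satisfies (7), which proves the claim.

The cells of $Q$ occupied by islands have total volume $o(1)$, and $w$ is unchanged on the other cells. So for large $n$, some unoccupied cell satisfies (6) for $\beta'$. We can therefore repeat the construction with $K=1,2,\dots$ in nested cubes $Q_K$ whose volumes tend to zero.

Lemma 6 gives a limit surface at which $\sqrt n|T_n-\theta(\beta)|\xrightarrow{p}\infty$ along a subsequence. Outside any $Q_K$, its active regions agree with those of a tame surface. Their boundaries are therefore null, and the limit is tame.

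*(b)* As in (a), the zero set of some $\beta^0_j$ has an interior. Let $\beta$ be tame, let $Q$ be a closed cube in the interior of $\{\beta_j=0\}$, and put $\beta'=\beta+b_ne_j$. By (O.1) and Lemma 4(iii), $\hat\beta_j=0$ on $Q$ with probability tending to one under the mixture.

On that event, replacing $\phi$ by $\phi+y1_Qe_j$ changes $\sqrt n\{\theta(\hat\beta)-\theta(\beta')\}$ by
$$-y\sqrt n\int b_n=-y\{v|Q|+o_p(1)\}.$$
Draw $y$ uniformly from $[0,\epsilon]$, independently of everything else. The scaled error then lies in $[-K,K]$ with probability at most $2K/(\epsilon|v||Q|)+o(1)$. For large $|v|$, some values of $y$ and $b_n$ therefore give (7). Repeat the construction in a cube interior to an unoccupied cell, and conclude by Lemma 6 as before. ∎

### Proof of Theorem 5

Extend $\beta_1$ by zero to $\mathbb R^d$. Nonnegativity and Taylor's formula give $|\nabla\beta_1|^2\le C\beta_1$, so $\beta_1^{1/2}$ is Lipschitz. Put $r=n^{-1/(4+d)}$, fix $K$, and let
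$$\mathcal L=\{s:Kr\le\beta_1(s)^{1/2}\le2Kr\}.$$
Take a ball on which $\beta_1$ is bounded away from zero. For large $n$, every line through this ball parallel to the first axis meets $\mathcal L$ in length at least a constant times $Kr$. Hence $|\mathcal L|\ge c_1Kr$, where $c_1>0$ does not depend on $K$.

On the window around any $s\in\mathcal L$, we have $\beta_1\le C_Kr^2$. Compare the laws of the observations in that window with and without $\beta_1$. The second moment of their likelihood ratio is at most $\exp(C_K'nh_*^dr^4)=O(1)$. By the Cauchy–Schwarz inequality, $P_\beta\{1\in\hat A(s)\}\to0$ uniformly on $\mathcal L$.

By Markov's inequality, at least half of $\mathcal L$ is omitted with probability tending to one. The omitted mass is then at least $c_1K^3r^3/2$. Since $r^3\ge n^{-1/2}$ for $d\ge2$ and $K$ is arbitrary, the result follows. ∎

### Proof of Theorem 6

Work on the event $\max_j\|\tilde\beta_j-\beta_j\|_\infty\le t_n$. For large $n$, $c_0(\log n)^{-d}>M(3t_n)^\gamma$. By (C.4) and (C.5), every point of $S_j$ is then within $1/\log n$ of a point where $|\beta_j|>3t_n$. Covariate $j$ is detected on the cell of the latter point, so the buffered rule omits nothing.

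Every cell on which $j$ is detected meets $S_j$, so the selected cells lie within distance $o(1)$ of $S_j$. This gives (O.1).

By (C.5), no point of the closure $\bar S_j$ is a density point of the complement of $S_j$. Thus $|\bar S_j\setminus S_j|=0$, and the falsely selected volume tends to zero. Lemma 3 gives (O.2). ∎

## Appendix B. Proof of Theorem 7

Theorem 2 and Lemma 1 do not involve the response, and the proof of Lemma 6 is unchanged. All linear predictors below lie in a bounded interval. On it, $\kappa''$ is bounded above and away from zero, $\kappa'''$ is bounded, and the residuals $\varepsilon_i=Y_i-\kappa'(X_i^T\beta(s_i))$ are uniformly subexponential. The other changes are as follows.

*Lemma 2.* On a cell, write a candidate fit as the Taylor polynomial of $\beta$ plus $h_0^{d/2}$ times a combination, with coefficient vector $x$, of an orthonormal basis. The log-likelihood divided by $n_0h_0^d$ is concave in $x$. By (9), its Hessian is uniformly negative definite on $|x|\le1$. By Bernstein's inequality, its gradient at zero is $O_p(h_0^\alpha\log n)$, uniformly over cells. The maximizer is therefore of that order, as before.

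*Lemma 3.* The working response equals $X_i^T\beta(s_i)+\varepsilon_i/\kappa''(\tilde\xi_i)+O(t_n^2)$, and $t_n^2=o(n^{-1/2})$ because $\alpha>d/2$. The weights are within a factor $1+O(t_n)$ of the true variances, so (9) holds for the weighted empirical norm. Hence (11) holds up to $o_p(n^{-1/2})$. Its leading term has bounded coefficients, so the conditional Lyapunov theorem replaces exact normality. The functions $g_F$ now depend continuously on $\beta$, and $\mathcal B$ is precompact in supremum norm, so their cell averages converge in $L^2$ uniformly over $\mathcal B$.

*Lemma 4 and Theorem 5.* For perturbations $x,x'$ of the linear predictor $\xi$, the expected product of the two likelihood ratios is no longer $\exp(xx')$. It is
$$\exp\{\kappa(\xi+x+x')-\kappa(\xi+x)-\kappa(\xi+x')+\kappa(\xi)\}=1+\kappa''(\xi)xx'+O\{|xx'|(|x|+|x'|)\}.$$
This gives (13) and the second moment bound in Theorem 5. The Kullback–Leibler divergence for one observation is still $O(x^2)$.

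*Lemma 5 and Theorems 3 and 4.* Define $W_n$ with the residuals $Y_i-\kappa'(X_i^T\beta_n(s_i))$. Along $\beta+ug$ with $|u|\le\delta$, the quantities $\Gamma$, $I$, $V$ and $w$ vary by $O(\delta)$. Since $\delta$ is chosen after $g$, all the strict inequalities are preserved. The identity (8) acquires the errors $O(\delta|v|)$ and $O(\sqrt n\|b_n\|_2^2)=o(1)$, which are absorbed in the same way. In the iteration for Theorem 3, the variances $\bar V(\beta^k)$ converge to $\bar V(\beta)$. ∎

## Appendix C. Lemmas

**Lemma 1.** *If $\|b\|_\alpha\le L$ and $x$ is a density point of $\{b=0\}$, then $|b(s)|\le CL|s-x|^\alpha$ on $\mathcal D$. If $b$ is twice continuously differentiable, then $b(s)=o(|s-x|^2)$, uniformly over such $x$.*

*Proof.* The Taylor polynomial of $b$ at $x$ is zero. Otherwise its lowest nonzero homogeneous part would dominate on an open cone with vertex $x$. Then $b$ would have no zeros on that cone near $x$, and $x$ would not be a density point. Both claims now follow from the bound on the Taylor remainder. ∎

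For a subsample of size $k$, write $\langle b,b'\rangle_k=k^{-1}\sum_iX_i^Tb(s_i)\,X_i^Tb'(s_i)$, with norm $\|\cdot\|_k$.

**Lemma 2.** *For the refit sample and grid,*
$$\sup_{0\ne b\in\mathcal P_h}\big|\|b\|_N^2/\|b\|^2-1\big|\xrightarrow{p}0, \tag{9}$$
*and the same holds for the pilot sample and grid. Moreover, $P_\beta(\max_j\|\tilde\beta_j-\beta_j\|_\infty\le t_n)\to1$ uniformly over $\mathcal B$.*

*Proof.* By (C.2) and the equivalence of norms on polynomials, every cell $Q$ and every $b\in\mathcal P_h$ satisfy
$$\|b1_Q\|_\infty\le Ch^{-d/2}\|b1_Q\|. \tag{10}$$
Take an orthonormal basis on each cell; its size is fixed. By (10), each entry of the empirical Gram matrix is an average of independent terms whose size and variance are $O(h^{-d})$. Bernstein's inequality bounds the probability of a fixed deviation by $2\exp(-cNh^d)$. Since $Nh^d$ and $n_0h_0^d$ grow at least as a power of $n$, a union bound over cells proves (9) for both grids.

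On a pilot cell $Q$, the difference between $\tilde\beta$ and the Taylor polynomial of $\beta$ is the sum of two least squares projections. The projection of the Taylor remainder has empirical norm at most
$$Ch_0^\alpha\Big(\sum_j\|e_j1_Q\|_{n_0}^2\Big)^{1/2}\le Ch_0^{\alpha+d/2}.$$
The projection of the noise has conditionally $N(0,1/n_0)$ coordinates in an empirically orthonormal basis. By (10), the largest error is
$$O_p\big[h_0^\alpha+\{\log n/(n_0h_0^d)\}^{1/2}\big]=O_p(h_0^\alpha\log n)=o_p(t_n).\qquad∎$$

**Lemma 3.** *Let $A^\circ$ be either the map $A$ of $\beta$ or the map that includes every covariate everywhere. Let $\hat A$ be constant on cells and depend only on the pilot sample. Suppose that, uniformly over a subset of $\mathcal B$,*
$$|\{\hat A\ne A^\circ\}|\xrightarrow{p}0,\qquad\sum_j\int|\beta_j|\,1\{j\notin\hat A\}=o_p(n^{-1/2}).$$
*Then $\sqrt n\{\theta(\hat\beta)-\theta(\beta)\}\xrightarrow{d}N(0,\|g_{A^\circ}\|^2)$, uniformly over that subset.*

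*Proof.* Work on the event that the supremum in (9) is at most $1/2$. Put $\hat{\mathcal P}=\mathcal P_h\cap\mathcal H_{\hat A}$, and let $\hat g\in\hat{\mathcal P}$ satisfy $\langle\hat g,b\rangle_N=\theta(b)$ for all $b\in\hat{\mathcal P}$. On each cell,
$$\|\hat g1_Q\|_N^2=\theta(\hat g1_Q)\le Ch^{d/2}\|\hat g1_Q\|,$$
so (9) and (10) give $\|\hat g\|_\infty\le C$.

Let $b^0\in\hat{\mathcal P}$ consist of the cellwise Taylor polynomials of the selected coordinates of $\beta$. Since $h^\alpha=o(n^{-1/2})$, the hypothesis gives $\|\beta-b^0\|_1=o_p(n^{-1/2})$. By the normal equations,
$$\theta(\hat\beta)-\theta(\beta)=N^{-1}\sum_iX_i^T\hat g(s_i)\varepsilon_i+\langle\hat g,\beta-b^0\rangle_N-\theta(\beta-b^0). \tag{11}$$
The last term is $o_p(n^{-1/2})$. So is the middle term, because it is bounded by $CN^{-1}\sum_i|(\beta-b^0)(s_i)|$, whose mean given the pilot sample is at most $C\|\beta-b^0\|_1$.

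Given the pilot sample and the design, the first term is normal with mean zero and variance $\|\hat g\|_N^2/N$. By (9),
$$\|\hat g\|_N^2=\sup_{b\in\hat{\mathcal P}}\{2\theta(b)-\|b\|_N^2\}=\{1+o_p(1)\}\Big\{\|g_{\hat A}\|^2-\inf_{b\in\hat{\mathcal P}}\|g_{\hat A}-b\|^2\Big\}.$$
On each cell, $g_{\hat A}$ coincides with one of the $2^p$ fixed bounded functions $g_F$ given by the constant maps $F\subset\{1,\dots,p\}$. Their cell averages converge to them in $L^2$, so the infimum tends to zero. Finally, $\|g_{\hat A}\|^2$ and $\|g_{A^\circ}\|^2$ differ by at most $C|\{\hat A\ne A^\circ\}|$, and $N/n\to1$. ∎

**Lemma 4.** *Suppose that $\alpha\gamma\le\min(1,d/2)$. Fix a closed cube $Q\subset\mathcal D$, an index $j$, a number $v\ne0$ and a tolerance $\epsilon>0$. There are random functions $b_n$, each taking finitely many values, with the following properties for large $n$. Here $\bar P_\beta$ is the average of $P_{\beta+b_ne_j}$ over $b_n$, and $\beta$ ranges over all measurable surfaces whose coordinates are bounded by $L+1$.*

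*(i) The set $\{b_n\ne0\}$ consists of convex islands lying in distinct cells of a grid on $Q$ whose mesh tends to zero. For every value of $b_n$, we have $\|b_n\|_\alpha\le\epsilon$, $m(b_n)\le\epsilon$ and $\sqrt n\|b_n\|_1\le2|v|$. Both $\|b_n\|_\infty$ and the volume of the occupied cells tend to zero, uniformly over those values.*

*(ii) For every bounded measurable $w$, $\;\sqrt n\int wb_n\xrightarrow{p}v\int_Qw$.*

*(iii) There is a constant $B$ such that $\bar P_\beta(E)\le B\,P_\beta(E)^{1/2}$ for every $\beta$ and every event $E$.*

*(iv) If $\alpha\gamma<d/2$, then for every $\beta$ the total variation distance between $\bar P_\beta$ and $P_{\beta+n^{-1/2}v1_Qe_j}$ is at most $\epsilon$.*

*Proof.* For a positive integer $q$, let
$$\psi(x)=c_q\Big\{1-\sum_{i=1}^d(2x_i-1)^{2q}\Big\}_+^{1/\gamma},$$
with $c_q$ chosen so that $\int\psi=1$. This function is positive exactly on a convex subset of $[0,1]^d$, and $m(\psi)<\infty$. Its Hölder norm on $\mathbb R^d$ is finite because $1/\gamma\ge\alpha$. As $q\to\infty$, $\psi\to1$ in $L^2([0,1]^d)$.

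Fix $q$ large and then $\lambda>0$ small. Define $a$, $\pi$ and $r$, which depend on $n$, by
$$\lambda a^{1+\gamma}=|v|n^{-1/2},\qquad\pi=\lambda a^\gamma,\qquad r\sim(a/\lambda)^{1/\alpha},$$
where $r$ divides the side of $Q$. Partition $Q$ into $R=|Q|r^{-d}$ cells of side $r$, and let $\psi_k$ be the copy of $\psi$ on cell $k$. With independent Bernoulli($\pi$) variables $\omega_k$, put
$$b_n=\operatorname{sign}(v)\,a\sum_k\omega_k\psi_k .$$
Writing $\mu=na^2r^d$ for the signal strength of one island, we have
$$\mu\asymp a^{d/\alpha-2\gamma},\qquad R\pi^2\mu\le v^2,\qquad R\pi\asymp a^{\gamma-d/\alpha}\to\infty. \tag{12}$$
Thus $\mu$ is bounded, and it tends to zero if $\alpha\gamma<d/2$.

Finally, condition on $\sum_k\omega_k\le2R\pi$. This event has probability tending to one. Conditioning on it changes the mixture by $o(1)$ in total variation and at most doubles any probability. It therefore suffices to prove (ii)–(iv) without the conditioning.

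*(i)* The islands lie in distinct cells, so $\|b_n\|_\alpha\le C_qar^{-\alpha}\le2C_q\lambda$. Also
$$m(b_n)\le2R\pi r^da^{-\gamma}m(\psi)\le2\lambda m(\psi).$$
Both bounds are at most $\epsilon$ for small $\lambda$. The occupied volume is at most $2\pi$, and $\|b_n\|_1\le2\pi a=2|v|n^{-1/2}$.

*(ii)* The function $\sqrt nEb_n=v\sum_k\psi_k$ is bounded and has mean $v$ on every cell, so it converges weakly in $L^2$ to $v1_Q$. The variance of $\sqrt n\int wb_n$ is at most $CnR\pi a^2r^{2d}\le C\pi\mu\to0$.

*(iii) and (iv)* For $\bar\omega\in\{0,\pi\}$, let $P^{\bar\omega}$ be the law obtained by replacing every $\omega_k$ by $\bar\omega$. Let $\omega'$ be an independent copy of $\omega$, and put $U_k=(\omega_k-\bar\omega)(\omega_k'-\bar\omega)$. Then
$$\int\Big(\frac{d\bar P_\beta}{dP^{\bar\omega}}\Big)^2dP^{\bar\omega}=E\Big(1+\sum_kJ_k\Big)^n\le\prod_kE\exp(nJ_k),$$
where $J_k$ is the expectation over $(s,X)$ of $\exp\{U_ka^2\psi_k(s)^2X_j^2\}-1$. Since $|U_k|\le1$,
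$$nJ_k=\tau_kU_k+O(a\mu|U_k|), \tag{13}$$
with nonrandom $\tau_k=O(\mu)$. Now $E|U_k|\le4\pi^2$ and $\mu$ is bounded, so
$$E\exp(nJ_k)\le1+\tau_kEU_k+C\pi^2\mu(a+\mu).$$

For $\bar\omega=0$, we have $EU_k=\pi^2$, and by (12) the product is bounded. Since $P^0=P_\beta$, the Cauchy–Schwarz inequality gives (iii).

For $\bar\omega=\pi$, we have $EU_k=0$, and the product is at most $\exp\{Cv^2(a+\mu)\}$. If $\alpha\gamma<d/2$, this tends to one, so the total variation distance between $\bar P_\beta$ and $P^\pi$ tends to zero. By Pinsker's inequality, the distance between $P^\pi$ and $P_{\beta+n^{-1/2}v1_Qe_j}$ is at most $C|v|\,\|\psi-1\|_{L^2([0,1]^d)}$, with $C$ independent of $q$. This is below $\epsilon/2$ for large $q$, which proves (iv). ∎

The next lemma is a quantitative form of the observation of Hájek (1972) that an efficient estimator must be close to the efficient score.

**Lemma 5.** *Let $\beta$ be tame with $V(\beta)=1$. Suppose that (4) holds at all surfaces in $\mathcal B$ with the same active regions as $\beta$. For each $\eta>0$ there is an internal $g$ with $\|g-g_A\|\le\eta$ and the following property. For every sufficiently small $\delta>0$ and all large $n$, some $\beta_n=\beta+u_ng$ with $|u_n|\le\delta$ satisfies*
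$$P_{\beta_n}\big\{|\sqrt n\{T_n-\theta(\beta_n)\}-W_n|>2\big\}\le\eta,$$
*where $W_n=n^{-1/2}\sum_iX_i^Tg(s_i)\{Y_i-X_i^T\beta_n(s_i)\}$.*

*Proof.* Since $\theta(g_A)=\|g_A\|^2=1$, we can choose an internal $g$, arbitrarily close to $g_A$, with $\theta(g)=1$. The information $I=\|g\|^2$ of the family $\beta+ug$ is then close to one. For small $\delta$, this family lies in $\mathcal B$ and has constant active regions over $|u|\le\delta$.

Give $u$ the uniform prior on $[-\delta,\delta]$, and let $W_{n,u}$ be $W_n$ computed at $\beta+ug$. The family is differentiable in quadratic mean. Uniformly consistent tests exist, because the mean of the score is strictly increasing in the true parameter. The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) therefore applies at each interior $u$. It states that, under $P_{\beta+ug}$, the posterior law of the parameter, centered at $u$ and scaled by $\sqrt n$, is within $o_p(1)$ of $N(W_{n,u}/I,1/I)$ in total variation.

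Fix $c>z$, and put
$$G(x)=P\{|N(x,1/I)|\le c\},\qquad Z_{n,u}=\sqrt n\{T_n-\theta(\beta+ug)\}-W_{n,u}/I .$$
Conditioning on the data shows that the prior average of the probability in (4) equals the prior average of $E_{\beta+ug}G(Z_{n,u})$, up to $o(1)$. By Fatou's lemma, its lower limit is at least $2\Phi(z)-1$. Since $G$ is even and strictly decreasing in $|x|$,
$$\limsup_{n\to\infty}\frac1{2\delta}\int_{-\delta}^\delta P_{\beta+ug}(|Z_{n,u}|>1)\,du\le\frac{G(0)-\{2\Phi(z)-1\}}{G(0)-G(1)} .$$
The right side tends to zero as $c\downarrow z$ and $I\to1$. So does $P_{\beta+ug}(|W_{n,u}/I-W_{n,u}|>1)$, which is at most $(1-1/I)^2I$. Choose $c$ and $g$ so that both are below $\eta/2$, and take $u_n$ at which the integrand is at most its average. ∎

**Lemma 6.** *Let $\beta^0$ be tame. Suppose that surfaces $\beta^k$ and increasing sample sizes $n_k$ are chosen successively, with $\beta^k$ an $\epsilon_k$-extension of $\beta^{k-1}$ and*
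$$P_{\beta^k}\{\sqrt{n_k}\,|T_{n_k}-\theta(\beta^k)|\le c_k\}\le\rho_k .$$
*If each $\epsilon_k$ is small enough given the earlier choices, then the $\beta^k$ converge in Hölder norm to a surface $\beta$ that satisfies the bounds in (C.3) and (C.4) strictly. Its active regions are the unions of those of the $\beta^k$. For every $k$, the displayed probability with $\beta$ in place of $\beta^k$ is at most $\rho_k+1/k$. The same holds for $T_n=\theta(\hat\beta)$ and the limiting weight, if $\phi$ is also changed by at most $\epsilon_k$ in supremum norm at step $k$.*

*Proof.* For fixed $n$, the law $P_\beta$ is continuous in total variation as a function of $\beta$ in supremum norm. For each data set, the scaled error is continuous in $(\beta,\phi)$. The displayed probability is therefore upper semicontinuous, and it is at most $\rho_k+1/k$ on a neighborhood of the $k$th choice.

Choose the later tolerances so that their sum keeps the limit inside each such neighborhood. Also make their total smaller than one and smaller than the slack of $\beta^0$ in (C.3) and (C.4). Completeness of the Hölder space gives the limit. Fatou's lemma gives $m(\beta_j)\le m(\beta^0_j)+\sum_k\epsilon_k<M$. Finally, since $\prod_k(1-\epsilon_k)>0$, a coefficient that is nonzero at a point at some step remains nonzero there in the limit. ∎
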